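# A Square-Root Law of the Few for Information Communities with Popularity Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many information communities, a small core of members produces the content and the others consume it. We study how such a core forms and how large it is. We add Markov dynamics to the production and consumption game of Zhang and Marbach: a display allocates attention according to current popularity scores, producers quit when their scores fall too low, and newcomers enter at a bounded rate. The *damping* of a display measures how far attention falls short of responding proportionally to popularity. We prove that under any display with expected damping at most $\kappa$, a community of $n$ members has on average $O(\sqrt{(1+\kappa)n})$ producers after a burn-in period. This is tight up to a constant for $1\le\kappa\le\sqrt n$. We then study displays that weight a producer by a bounded personal taste factor times the $\gamma$-th power of her score. Starting from linearly many producers, and on polynomial time scales $T\ge n$, the average core size is $\Omega(n/\log n)$ for $\gamma<1$, $O(\sqrt n)$ for $\gamma=1$, and $O(1)$ for $\gamma>1$. With identical tastes and at least two producers per feed, the bound for $\gamma=1$ is attained up to a factor $O(\sqrt{\log n})$.

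## 1 Introduction

In an information community, such as a subreddit, the same population supplies both the content and the attention. Usually a small core does most of the posting, a pattern known as the Law of the Few. Zhang and Marbach [1] studied it through a game in which each member divides her time between production and consumption. They compared two fixed follower structures and argued in favour of the one with a small set of celebrities.

The hypothesis behind their work is dynamic: a small core is the structure that survives as a community evolves. They also suggested that ranking content by popularity keeps the core small, and that showing different content to different members may enlarge it. Equilibrium conditions cannot decide these questions. On suitable follower networks, their game has equilibria in which a constant fraction of the members produce (Section 3.1).

In this paper, the follower structure evolves. A display, meaning the platform's rule for filling feeds, reacts to recent popularity. Producers react to the attention they receive by staying or quitting, and newcomers enter at a bounded rate.

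Our main result covers every display that depends on the current popularity scores and on time. We attach to a display one quantity, its damping, which records how each producer's attention responds to her own score. If the expected damping is bounded, then after $O(\sqrt n\log n)$ units of time the average number of producers is $O(\sqrt n)$. Apart from the members' time budgets, nothing is assumed about how a producer's attention depends on the scores of others. The process need not be reversible or have a potential.

We apply this result to personalized displays, in which members' tastes are arbitrary within a bounded ratio. On polynomial time scales, the order of the core changes sharply with the strength of popularity feedback. Sublinear feedback preserves a nearly linear core, proportional feedback leaves at most order $\sqrt n$ producers, and superlinear feedback leaves a bounded number.

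## 2 Related Works

Galeotti and Goyal [2] derived the Law of the Few as a property of strict equilibria in a network formation game. Van Leeuwen, Offerman and Schram [3] added status rewards for being followed, and Arieli et al. [4] give conditions under which equilibrium networks are core-periphery. Our question concerns the size of the core produced by a stochastic process.

Wu, Wilkinson and Huberman [5] found that contributors to Digg and YouTube tend to stop when attention is lacking, and that attention is reinforced through followers. Mladenov et al. [6] optimize recommendations when providers leave below an engagement threshold. We use the same exit mechanism.

A transition at linear feedback is familiar from growing networks and urns [7, 8]. Those processes keep their entire history, whereas ours forgets and producers drop out. A square-root rule for the size of a productive elite goes back to Price [9], as a proposed regularity of scientific authorship.

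The closest precedent for our scaling comes from genetics. In Wright's model of self-incompatibility [10, 11], each individual carries two distinct alleles, much as a member here may follow two distinct producers. Diffusion approximations for that symmetric model give an allele count of square-root order, up to logarithmic factors. Case 2 of Theorem 3 is a rigorous lower bound of this type. We know of no earlier counterpart to Theorem 1, which allows arbitrary interactions.

The closest precedent for our method is the entropy balance of Ripsman, Kell and Hilfinger [12], made rigorous by Anderson [13]. They bound stationary fluctuations in birth–death networks where no birth rate depends on the component's own count. We control the dependence of the *per-capita* rate instead, and use Hardy's inequality [14] to turn entropy dissipation into a bound on the number of surviving components.

## 3 Model

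We describe the members first, then general displays, and then a personalized family of displays.

### 3.1 General Configuration

**Rewards.** There are $n$ members. As in [1], a member can produce $N_p$ items or consume $N_c$ items per unit time. Each consumption gives $r_c>0$ to the consumer and $r_p>0$ to the producer. We assume that $k=N_c/N_p$ is a positive integer, so following $k$ full-time producers exactly fills a member's time.

Suppose that a member can follow $k$ producers, and that her own items would be consumed at rate $a$ if she produced full time. Spending a fraction $\alpha$ of her time on production yields
$$\alpha r_pa+(1-\alpha)r_cN_c .$$
Her best response is to be a full-time *producer* if $a\ge r_cN_c/r_p$, and a full-time *reader* otherwise. In particular, if the readers' links are spread evenly over a small enough constant fraction of the members, we obtain a Nash equilibrium with linearly many producers.

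**Scores.** The platform records consumptions and forgets each record at rate 1. The *score* $x_j$ of member $j$ is her current number of records. It tracks her recent consumption rate, and she uses it as her estimate of $a$. She therefore produces while $x_j\ge h$, where $h=\lceil r_cN_c/r_p\rceil$. When she quits, her score is reset to zero. A reader may be given a trial as a producer, starting from score $h$.

The state $X_t$ is thus a Markov chain on $\{0,h,h+1,\dots\}^n$ with the following transitions.

| Event | Change in $x_j$ | Rate |
|---|---|---|
| consumption | $s\to s+1$, for $s\ge h$ | $a_j(x,t)$ |
| forgetting | $s\to s-1$, for $s>h$ | $s$ |
| exit | $h\to0$ | $h$ |
| entry | $0\to h$ | $b_j(x,t)\le\mu/n$ |

Here $\mu>0$ is a constant. The entry rates are otherwise arbitrary and may be zero. All rates are measurable in $t$.

The *core* is $P=\{j:x_j>0\}$. We write
$$m=|P|,\qquad S=\sum_jx_j,\qquad A=N_c(n-m),\qquad M=nN_c+\mu h .$$
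Let $m_{\le s}$ be the number of producers with score at most $s$. The social welfare per unit time is $G=(r_p+r_c)\sum_ja_j$, which never exceeds $G^*=(r_p+r_c)nN_c$.

### 3.2 General Displays

A *display* gives each reader a random feed of at most $k$ producers. Feeds are redrawn continually, so only the resulting consumption rates matter. Formally, a display is any family of rates $a_j(x,t)$, vanishing outside $P$, such that
$$0\le a_j\le N_p(n-m),\qquad \sum_ja_j\le A .$$

Let $g_j=a_j/x_j$ be the attention that $j$ receives per unit of score, and let $e_j$ be the $j$-th unit vector. The *damping* of the display is
$$K(x,t)=\sum_{j:\,x_j>h}x_j\big[g_j(x-e_j,t)-g_j(x,t)\big].\tag{1}$$
It is positive when producers get less attention per unit of score as their own scores rise.

For example, the proportional rule $a_j=Ax_j/S$ has $K\le A/(S-1)$, which is about 1 when $S\approx A$. The uniform rule $a_j=A/m$ has $K$ of order $m$ when the scores are near $A/m>h$.

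### 3.3 Personalized Popularity Displays

Fix an exponent $\gamma\ge0$ and arbitrary *tastes* $w_{ij}\in[1,B]$. Under the *popularity display*, reader $i$ follows a set $D\subseteq P$ of $k$ distinct producers with probability proportional to
$$\prod_{j\in D}w_{ij}x_j^\gamma .$$
This is logit choice over feeds. If $m<k$, she follows every producer. Writing $\pi_{ij}$ for the probability that $i$ follows $j$, we have $a_j=N_p\sum_{i\notin P}\pi_{ij}$. The tastes can express both differences in quality and differences in interest.

We say that the community has a *wide start* if $m\ge\eta n$ and $S\le A$ at time 0, for a fixed $\eta>0$. The Law of the Few fails in such a state.

### 3.4 Summary of the Model

Readers generate scores, the display turns scores into attention, and producers stay while their scores justify it. We measure the outcome by time averages
$$\langle F\rangle_T=\frac1T\int_T^{2T}\mathbb E\,F(X_t)\,dt .$$
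The parameters $N_p,N_c,r_p,r_c,\mu,\eta,\gamma$ are fixed, and $n$ is sufficiently large. Positive constants $c,C$ depend only on these parameters and may change from line to line.

## 4 Analysis

We first bound the core under a general display. We then give upper and lower bounds for popularity displays. All proofs are in the appendices.

### 4.1 Analysis of General Displays

**Theorem 1.** *Consider any display, with $S(X_0)\le M$. Let $\kappa\ge0$ and $T\ge C\sqrt n\log n$, and suppose that $\mathbb E K(X_t,t)\le\kappa$ for all $t\le2T$. Then*
$$\langle m\rangle_T\le4\sqrt{(\kappa+3\mu)M},\tag{2}$$
*and for every $s>0$,*
$$\langle m_{\le s}\rangle_T\le12(\kappa+3\mu)\,s .\tag{3}$$

*Conversely, for every $1\le\kappa\le\sqrt n$ there are a display, entry rates and a stationary initial law with $S\le M$ such that $\mathbb EK\le\kappa$ and $\mathbb Em\ge c\sqrt{\kappa n}$ at all times.*

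Since $M=O(n)$, inequality (2) is the square-root law. Inequality (3) describes the shape of the core. With bounded damping, the average number of producers below any fixed score is bounded independently of $n$. The separation between celebrities and lurkers, which is an assumption in [1], here results from the dynamics.

### 4.2 Analysis of Popularity Displays

**Theorem 2.** *Consider a popularity display with arbitrary tastes in $[1,B]$ and a wide start. Let $T\le\exp(n^{1/4})$.*

*Case 1: if $\gamma=1$ and $T\ge C\sqrt n\log n$, then*
$$\langle m\rangle_T\le C\sqrt{Bn},\qquad \langle G\rangle_T\ge\big(1-C\sqrt{B/n}\big)G^* .$$
*Moreover, the average number of producers with $a_j<r_cN_c/r_p$ is at most $CB^2$.*

*Case 2: if $\gamma>1$ and $T\ge C\log^2n$, then*
$$\langle m\rangle_T\le CB,\qquad \langle G\rangle_T\ge(1-CB/n)\,G^* .$$

Readers have no followers, so reading is a best response for them. For fixed $B$, both cases therefore give a community that is nearly stable and efficient. Welfare is asymptotically optimal, and on average only a bounded number of members fail to best respond to their true consumption rates.

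The next theorem shows that the regimes are distinct.

**Theorem 3.** *Consider a popularity display with a wide start, and let $n\le T\le\exp(n^{1/4})$. In each case below, the bound holds simultaneously for all $t\le T$ with probability at least $1-1/T$.*

*Case 1: if $\gamma<1$, $B$ is fixed and the tastes in $[1,B]$ are arbitrary, then*
$$m(X_t)\ge c_B\,n/\log T,$$
*where $c_B>0$ may also depend on $B$.*

*Case 2: if $\gamma=1$, $k\ge2$ and all tastes equal 1, then*
$$m(X_t)\ge c\sqrt{n/\log T}.$$

Take identical tastes, $k\ge2$, a wide start and $T=n^p$ for any fixed $p\ge1$. Theorem 2, together with Theorem 3 applied at horizon $2T$, gives
$$\langle m\rangle_T=\begin{cases}n^{1-o(1)}&\text{if }\gamma<1,\\ n^{1/2-o(1)}&\text{if }\gamma=1,\\ O(1)&\text{if }\gamma>1.\end{cases}$$

## 5 Discussions

Within this model, the results confirm the suggestion in [1] that popularity ranking creates a small core, provided that the feedback is at least proportional. The core found in [1] does not grow with $n$. We obtain this behaviour for superlinear feedback. For proportional feedback, Theorem 3 shows that the core can remain of nearly square-root size.

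The results also separate two ways of diversifying a display. Personalizing it by bounded factors does not prevent the Law of the Few, however the tastes are arranged. Lowering the exponent below 1 preserves $\Omega(n/\log n)$ producers for any polynomial length of time. More generally, Theorem 1 is a constraint on design: sustaining an average of $m$ producers requires the expected damping to reach $m^2/(16M)-3\mu$.

The square root has a simple heuristic explanation. With $m$ producers, a typical score has order $n/m$. Random consumption and forgetting erase such a score in about $n/m$ units of time. Bounded damping, shared among $m$ producers, restores a score in about $m$ units of time. The two time scales meet at $m\approx\sqrt n$.

The analysis has limits. Members are myopic, and displays have no memory beyond the current scores, which excludes permanent subscriptions. The display that attains the bound in Theorem 1 leaves some reading time unused. For the popularity display with $\gamma=1$, a factor $\sqrt{\log T}$ separates our upper and lower bounds.

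## 6 Conclusions

We gave a dynamic account of the Law of the Few in a community whose members choose between producing and consuming. With bounded entry, every score-based display of bounded expected damping leaves $O(\sqrt n)$ producers on average, and this order cannot be improved. For popularity displays with bounded tastes, proportional feedback is the boundary between a nearly linear core and a bounded one on polynomial time scales. Extending the bound to forward-looking producers and persistent follower links remains open.

## References

1. L. Y. Zhang, P. Marbach. Stable and efficient structures for the content production and consumption in information communities. arXiv preprint, January 2018.
2. A. Galeotti, S. Goyal. The law of the few. *American Economic Review* 100, 2010.
3. B. van Leeuwen, T. Offerman, A. Schram. Competition for status creates superstars: an experiment on public good provision and network formation. *Journal of the European Economic Association* 18, 2020.
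4. I. Arieli, J. Correia-da-Silva, W. Hann-Caruthers, A. Rubinchik. Strategic centrality and the emergence of core-periphery networks. arXiv:2609.02357.
5. F. Wu, D. M. Wilkinson, B. A. Huberman. Feedback loops of attention in peer production. arXiv:0905.1740.
6. M. Mladenov, E. Creager, O. Ben-Porat, K. Swersky, R. Zemel, C. Boutilier. Optimizing long-term social welfare in recommender systems: a constrained matching approach. *ICML*, 2020.
7. P. L. Krapivsky, S. Redner, F. Leyvraz. Connectivity of growing random networks. *Physical Review Letters* 85, 2000.
8. E. Drinea, A. Frieze, M. Mitzenmacher. Balls and bins models with feedback. *SODA*, 2002.
9. D. J. de Solla Price. *Little Science, Big Science.* Columbia University Press, 1963.
10. S. Wright. The distribution of self-sterility alleles in populations. *Genetics* 24, 1939.
11. P. Czuppon, S. Billiard. Revisiting the number of self-incompatibility alleles in finite populations: from old models to new results. *Journal of Evolutionary Biology* 35, 2022.
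12. R. Ripsman, B. Kell, A. Hilfinger. Using stationary information flows to prove kinetic uncertainty relations in biochemical control systems. arXiv:2512.20887.
13. D. F. Anderson. Noise tradeoffs, stationary information flow, and structural balance in unit-birth networks. arXiv:2605.15401.
14. G. H. Hardy, J. E. Littlewood, G. Pólya. *Inequalities.* Cambridge University Press, 2nd edition, 1952.

# Appendices

## A Proof of Theorem 1

Write $u(t)=\mathbb E\,m(X_t)$. Since $\frac{d}{dt}\mathbb ES\le M-\mathbb ES$ and $S(X_0)\le M$, we have $\mathbb ES\le M$ at all times.

We use Hardy's inequality [14, Theorem 326]: every finitely supported real sequence with $\phi_0=0$ satisfies
$$\sum_{s\ge1}(\phi_s-\phi_{s-1})^2\ge\frac14\sum_{s\ge1}\frac{\phi_s^2}{s^2}.\tag{4}$$

### A.1 The Entropy Inequality

The following lemma also serves for Theorem 2. For $\gamma\ge1$ and any display, define
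$$K_\gamma(x,t)=\sum_{j:\,x_j>h}\Big[\Big(\frac{x_j}{x_j-1}\Big)^{\gamma}a_j(x-e_j,t)-a_j(x,t)\Big],$$
so that $K_1=K$. Define also
$$Q_1=\frac14\sum_{j\in P}\frac1{x_j},\qquad Q_\gamma=(1-2^{1-\gamma})\,m\quad\text{for }\gamma>1 .$$

**Lemma 1.** *If $S(X_0)\le M$, then for all $0\le t_1\le t_2$,*
$$\int_{t_1}^{t_2}\mathbb EQ_\gamma\,dt\le\int_{t_1}^{t_2}(\mathbb EK_\gamma+3\mu)\,dt+C\,(1+u(t_1))\log n .\tag{5}$$

*Proof.* We first reduce to a finite chain with a positive law. Cap the scores at a large integer $\Lambda$ by setting $a_j=0$ when $x_j=\Lambda$. Mix the initial law with a small multiple of the uniform law on the capped state space, keeping $\mathbb ES\le2M$. The law $\rho$ of $X_t$ is then positive and absolutely continuous in $t$.

It suffices to prove (5) for this chain, with $C$ independent of both modifications. Indeed, for fixed $n$ the functions $m,Q_\gamma,K_\gamma$ are bounded uniformly in $\Lambda$. Also, upward jumps of the original chain have bounded total rate, so it reaches $\Lambda$ by time $t_2$ with probability tending to zero. We may therefore remove the mixture and then let $\Lambda\to\infty$.

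Set
$$\nu_s=h^{\gamma-1}s^{-\gamma},\qquad \nu(x)=\prod_{j\in P}\frac{\mu}{n}\nu_{x_j},\qquad I(t)=\sum_x\rho(x)\log\frac{\rho(x)}{\nu(x)} .$$
By the forward equation, $I'$ is the sum over transitions $x\to x'$ of $\rho(x)$, times the transition rate, times the increment of $\log(\rho/\nu)$.

We group the transitions into *lines*, fixing a member $j$ and all scores other than $x_j$. On one line, let $\rho_s$ and $a_s$ be the probability and the consumption rate at $x_j=s$, and let $b$ be the entry rate. Put
$$f_0=\frac{\mu}{n}\rho_0,\qquad f_s=\frac{\rho_s}{\nu_s}\quad(s\ge h),$$
with $f_s=0$ for $s>\Lambda$. Along the line, $f$ is proportional to $\rho/\nu$. Note that $f_h=h\rho_h$.

*Consumption.* Using $\log y\le y-1$ and $a_\Lambda=0$, and shifting the index,
$$\sum_{h\le s<\Lambda}\rho_sa_s\log\frac{f_{s+1}}{f_s}\le\sum_{h<s\le\Lambda}\rho_s\Big[\frac{\nu_{s-1}}{\nu_s}a_{s-1}-a_s\Big].$$
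Summed over all lines, the right side equals $\mathbb EK_\gamma$.

*Exit and entry.* Since $b\le\mu/n$,
$$f_h\log\frac{f_0}{f_h}+\rho_0b\log\frac{f_h}{f_0}\le(f_0-f_h)+\frac{nb}{\mu}f_h\le f_0 .$$
Summed over all lines, this is at most $\mu$.

*Forgetting, $\gamma=1$.* Here $s\rho_s=f_s$. The inequality $\log y\le2(\sqrt y-1)$ gives
$$f_s\log\frac{f_{s-1}}{f_s}\le f_{s-1}-f_s-\big(\sqrt{f_s}-\sqrt{f_{s-1}}\big)^2 .$$
The right side vanishes for $s>\Lambda$, so we may sum it over all $s>h$. Let $\phi_s=\sqrt{f_s}$ for $s\ge h$ and $\phi_s=0$ for $s<h$. By telescoping and (4), the sum is
$$2f_h-\sum_{s\ge1}(\phi_s-\phi_{s-1})^2\le2h\rho_h-\frac14\sum_{s\ge h}\frac{\rho_s}{s}.$$

*Forgetting, $\gamma>1$.* Let $\lambda_s=s\nu_s=(h/s)^{\gamma-1}$, so that $s\rho_s=\lambda_sf_s$. Using $\log y\le y-1$, the contribution is at most
$$\sum_{s>h}\lambda_s(f_{s-1}-f_s)=h\rho_h+\sum_{s\ge h}s\rho_s\big[(1+1/s)^{1-\gamma}-1\big].$$
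By convexity, $(1+y)^{1-\gamma}\le1-(1-2^{1-\gamma})y$ on $[0,1]$. The contribution is therefore at most $h\rho_h-(1-2^{1-\gamma})\sum_{s\ge h}\rho_s$.

Let $J$ be the expected total exit rate, which is the sum of $h\rho_h$ over all lines. In both cases we have shown that
$$I'\le\mathbb EK_\gamma+\mu+2J-\mathbb EQ_\gamma .$$
Since $u'\le\mu-J$, it follows that
$$(I+2u)'\le\mathbb EK_\gamma+3\mu-\mathbb EQ_\gamma .\tag{6}$$

It remains to bound $I$. From $\log x_j\le\log M+x_j/M$,
$$I\le-\mathbb E\log\nu(X_t)\le u\big(\log(n/\mu)+\gamma\log M\big)+2\gamma\le C(1+u)\log n .$$
In the other direction, $\nu_s\le1/s$ for $s\ge h$, so
$$\sum_x\nu(x)e^{-S(x)/M}\le\Big(1+\frac\mu n\sum_{s\ge1}\frac{e^{-s/M}}s\Big)^n\le(M+1)^\mu .$$
Nonnegativity of relative entropy gives $I\ge-\mu\log(M+1)-\mathbb ES/M\ge-C\log n$. Integrating (6) proves (5). ∎

### A.2 The Upper Bounds

Let $\bar\kappa=\kappa+3\mu$ and $u_*=2\sqrt{\bar\kappa M}$. By Cauchy–Schwarz, $m^2\le4SQ_1$. A second application gives
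$$u^2\le4M\,\mathbb EQ_1 .\tag{7}$$
By Lemma 1, for $t_1\le t_2\le2T$,
$$\int_{t_1}^{t_2}(u^2-u_*^2)\,dt\le CM(1+u(t_1))\log n .$$

Suppose that $U=u(t_1)\ge2u_*$ and that $u\ge\frac34U$ throughout $[t_1,t_2]$. The integrand is then at least $\frac5{16}U^2$, so $t_2-t_1\le CM\log n/U$. Apply this each time the continuous function $u$ falls by a factor $3/4$. The bounds form a geometric series with sum at most $CM\log n/u_*\le C\sqrt n\log n$. Hence, if the constant in the theorem is large enough, there is $t_1\le T$ with $u(t_1)\le2u_*$.

Now apply (5) on $[t_1,2T]$. Since $1+2u_*\le C\bar\kappa\sqrt n$,
$$T\langle Q_1\rangle_T\le2T\bar\kappa+C\bar\kappa\sqrt n\log n\le3T\bar\kappa .$$
By (7) and Jensen's inequality, $\langle m\rangle_T^2\le12\bar\kappa M$, which proves (2). The inequality $m_{\le s}\le4sQ_1$ proves (3).

### A.3 Tightness

Let $\ell=\lceil\sqrt{n/\kappa}\,\rceil$, so that $\ell^4\ge n$. Designate $d=\lfloor c_1n/\ell\rfloor$ members, where $c_1$ is a small constant. They enter at rate $\mu/n$, and no other member ever enters.

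Write $p=s-h+1$. Put $f_s=p^4(\ell-p)^4$ for $1\le p\le\ell-1$, and $f_s=0$ otherwise. A designated producer with score $s$ in this range is consumed at rate
$$a(s)=s\,f_{s+1}/f_s\le16(\ell+h).$$
Set the consumption rates to zero in all states that cannot occur. For small $c_1$, the constraints of Section 3.2 hold and $S\le M$.

The designated scores evolve independently. By detailed balance, each has stationary law
$$\rho_s=\frac{f_s}{s\,\Gamma}\quad(s\ge h),\qquad \rho_0=\frac{nf_h}{\mu\,\Gamma},$$
where $\Gamma$ is the normalizing constant. We have $\sum_sf_s/s\ge c\ell^8$ and $nf_h\le\ell^8$. Thus $\Gamma\ge c\ell^8$ and $1-\rho_0\ge c$, so $\mathbb Em\ge cd$.

One designated member contributes to $\mathbb EK$ the amount
$$\frac1\Gamma\sum_{p=2}^{\ell-1}\Big[\frac{f_s^2}{f_{s-1}}-f_{s+1}\Big]=\frac1\Gamma\sum_{p=2}^{\ell-1}\Big[\frac{(f_s-f_{s-1})^2}{f_{s-1}}-(f_{s+1}-2f_s+f_{s-1})\Big].$$
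The first term in the bracket is $O(\ell^6)$, because $f_s/f_{s-1}-1=O(1/p+1/(\ell-p))$. The second is a second difference of $p^4(\ell-p)^4$ on $[0,\ell]$, so it is also $O(\ell^6)$. The contribution is therefore $O(1/\ell)$.

Hence $\mathbb EK\le Cd/\ell\le Cc_1\kappa\le\kappa$ for small $c_1$, while $\mathbb Em\ge cd\ge c\sqrt{\kappa n}$. ∎

## B Proof of Theorem 2

### B.1 Following Probabilities

Let $\sigma_k$ be the $k$-th elementary symmetric polynomial. Suppose that a $k$-subset of $P$ is drawn with probability proportional to the product of positive weights $z_l$, where $|P|\ge k$. Write $z_{-j}$ for the weights other than $z_j$. The probability $\pi_j$ that $j$ is included satisfies
$$\frac1{\pi_j}-1=\frac{\sigma_k(z_{-j})}{z_j\,\sigma_{k-1}(z_{-j})}.\tag{8}$$

**Lemma 2.** *Let $y_j=z_j/\sum_lz_l$, $H=\sum_ly_l^2$ and $Z=\min_{|D|=k-1}\sum_{l\notin D}z_l$. Then*

*(a) $y_j\le\pi_j\le kz_j/Z$;*

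*(b) if $k\ge2$, then $\pi_j\ge ky_j(1+H-ky_j)$.*

*Proof.* We use the identity
$$k\,\sigma_k(z)=\sum_{|D|=k-1}\Big(\prod_{l\in D}z_l\Big)\sum_{l\notin D}z_l .\tag{9}$$
It gives $k\sigma_k(z)\ge Z\sigma_{k-1}(z)$, so $\pi_j\le z_j\sigma_{k-1}(z)/\sigma_k(z)\le kz_j/Z$.

Next, normalize so that $z=y$, and apply (9) to $y_{-j}$. This gives
$$\frac{k\,\sigma_k(y_{-j})}{\sigma_{k-1}(y_{-j})}=1-y_j-\sum_{l\ne j}y_l\pi'_l,\tag{10}$$
where $\pi'_l$ is the inclusion probability for $(k-1)$-subsets of $P\setminus\{j\}$. The right side is at most $1-y_j$, so (8) gives $\pi_j\ge y_j$. This proves (a).

If $k\ge2$, part (a) gives $\pi'_l\ge y_l$. The right side of (10) is then at most $1-y_j-H+y_j^2\le1-H$. By (8),
$$\pi_j\ge\frac{ky_j}{1-H+ky_j}\ge ky_j(1+H-ky_j).\qquad∎$$

### B.2 Typical States

Let $R(x)=\min_{|D|=k-1}\sum_{j\notin D}x_j$ be the total score outside the $k-1$ highest. Note that $R>0$ implies $m\ge k$. We write $\mathcal L$ for the generator of the chain.

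**Lemma 3.** *There is a constant $\delta\in(0,1)$ such that, for any popularity display with a wide start, any $T\ge1$ and any $\sqrt n\le\Delta\le n$,*
$$\Pr[R<\delta n\text{ at some }t\le T]\le Cn^kTe^{-\delta n},\tag{11}$$
$$\Pr[S>A+\Delta\text{ at some }t\le T]\le CnTe^{-c\Delta^2/n}.\tag{12}$$

*Proof.* Fix a set $D$ of $k-1$ members and let $Y=\sum_{j\notin D}x_j$. For small $\delta$, we have $Y\ge2\delta n$ initially. Downward jumps of $Y$ have total rate $Y$ and size at most $h$.

If $0<Y\le2\delta n$, there are at least $n/2$ readers, and each follows someone outside $D$. Hence, for small $\delta$,
$$\mathcal Le^{-Y}\le e^{-Y}\big(e^hY-N_pn/4\big)\le0 .$$
If $Y>2\delta n$, then $\mathcal Le^{-Y}\le e^hYe^{-Y}\le Cne^{-2\delta n}$. Stop the chain when $Y<\delta n$. By Dynkin's formula and Markov's inequality, this happens by time $T$ with probability at most $CnTe^{-\delta n}$. A union bound over $D$ proves (11).

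Now let $Y=S-A$, which is initially at most 0. Consumption raises $Y$ by 1, at rate at most $A$. Forgetting and exit lower it by at least 1, at total rate $S$. Entry raises it by $h+N_c$, at rate at most $\mu$. For $0<\theta\le1$, it follows that
$$\mathcal Le^{\theta Y}\le(1-e^{-\theta})e^{\theta Y}\big(e^\theta A-S+C\big)\le(1-e^{-\theta})e^{\theta Y}\big(2\theta N_cn+C-Y\big).$$
Take $\theta=c\Delta/n$ with $c$ small. The right side is nonpositive when $Y\ge\Delta/2$, and is at most $Cne^{\theta\Delta/2}$ otherwise. Stopping when $Y>\Delta$ proves (12) in the same way. ∎

### B.3 Bounding the Damping

Let $\gamma\ge1$, and consider a state with $R>0$. Fix a reader $i$ and a producer $j$ with $x_j=s>h$. Write $\pi=\pi_{ij}(x)$, $\pi^-=\pi_{ij}(x-e_j)$ and $\theta=(s/(s-1))^\gamma$.

By (8), $1/\pi^--1=\theta(1/\pi-1)$. Therefore
$$\theta\pi^--\pi=\frac{\pi^2(1-1/\theta)}{1-\pi(1-1/\theta)}\le(\theta-1)\pi^2\le\frac{C\pi^2}{s}.$$
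The states $x$ and $x-e_j$ have the same readers, so
$$K_\gamma\le C\sum_{i\notin P}\sum_{j\in P}\frac{\pi_{ij}^2}{x_j}.$$

Apply Lemma 2(a) with $z_l=w_{il}x_l^\gamma$. By the power mean inequality, $Z\ge m^{1-\gamma}R^\gamma$. Since $\pi_{ij}\le1$,
$$\pi_{ij}\le\pi_{ij}^{1/\gamma}\le(kB)^{1/\gamma}\,m^{1-1/\gamma}\,x_j/R .$$
Using $\sum_j\pi_{ij}=k$, we obtain $K_\gamma\le CB^{1/\gamma}m^{1-1/\gamma}\,n/R$.

In every state, $K_\gamma\le Cn^2$. For $t\le2T\le2\exp(n^{1/4})$, inequality (11) gives $\Pr[R<\delta n]\le n^{-3}$. Consequently,
$$\mathbb EK_\gamma\le CB^{1/\gamma}\,\mathbb E\big[m^{1-1/\gamma}\big]+1\qquad(t\le2T),\tag{13}$$
where $m^0$ is read as 1.

### B.4 Proof of Case 1 and Case 2

*Case 1.* By (13), Theorem 1 applies with $\kappa=CB$. It gives $\langle m\rangle_T\le C\sqrt{Bn}$ and $\langle m_{\le s}\rangle_T\le CBs$.

By Lemma 3 with $\Delta=\delta n/2$, outside an event of probability $O(n^{-3})$ we have $m\ge k$ and $A\ge S/2$ for all $t\le2T$. Lemma 2(a) then gives
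$$a_j\ge\frac{Ax_j}{kBS}\ge\frac{x_j}{2kB}.$$
A producer with $a_j<r_cN_c/r_p$ therefore has $x_j\le2kBh$. The average number of such producers is at most $CB^2$.

*Case 2.* Young's inequality and (13) give $\mathbb EK_\gamma\le\frac12\mathbb EQ_\gamma+CB$. By Lemma 1, there is a constant $C_2\ge1$ such that, for $t_1\le t_2\le2T$,
$$\int_{t_1}^{t_2}(u-C_2B)\,dt\le C(1+u(t_1))\log n .\tag{14}$$
If $u(t_1)\ge2C_2B$, then (14) forces $u$ to fall by a factor $3/4$ within time $C\log n$. Since $u(0)\le n$, there is $t_1\le C\log^2n\le T$ with $u(t_1)\le2C_2B$. Applying (14) on $[t_1,2T]$ gives $\langle m\rangle_T\le CB$.

*Welfare.* Whenever $m\ge k$, we have $G=(1-m/n)G^*$. At each $t\le2T$, this condition fails with probability at most $n^{-3}$. Both welfare bounds follow from the bounds on $\langle m\rangle_T$. ∎

## C Proof of Theorem 3

### C.1 A Barrier Against Exit

Let $0<\epsilon\le1$, let $\ell\ge1$ be an integer, and put $q=1/(1+\epsilon)$. Define
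$$\psi(s)=\tfrac12\Big(1+q^{\min\{(s-h+1)^+,\ \ell\}}\Big),\qquad W(x)=\prod_j\psi(x_j).$$
Since $\psi(0)=1$ and $\frac12\le\psi\le1$, we have $W\ge2^{-m}$.

**Lemma 4.** *Let $v>0$ and $T\ge1$. Let $\mathcal U$ be a set of states with $S\le(N_c+1)n$, each of which satisfies at least one of the following:*

*(i) $W\le e^{-v}$;*

*(ii) $a_j\ge(1+\epsilon)x_j$ for every producer with $x_j\le h+\ell$.*

*Suppose that $W(X_0)\le e^{-v}$ and $(N_c+1)nTq^\ell\le1$. Then the probability that $m\le v$ at some time $t\le T$, before the chain leaves $\mathcal U$, is at most $CnT(2/e)^v$.*

*Proof.* Consumption and entry never increase $W$. A downward jump at most doubles it. In case (i), therefore, $\mathcal LW\le SW\le Cne^{-v}$.

In case (ii), let $p=x_j-h+1$ for a producer $j$. If $p<\ell$, her contribution to $\mathcal LW/W$ is
$$\frac{\epsilon q^p}{2\psi(x_j)}\,(x_j-qa_j)\le0 .$$
If $p=\ell$, it is at most $q^\ell x_j$, and if $p>\ell$, it is zero. Hence $\mathcal LW\le Sq^\ell W\le W/T$.

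Thus $\mathcal LW\le W/T+Cne^{-v}$ throughout $\mathcal U$. Let $\tau$ be the first time that $m\le v$ or the chain leaves $\mathcal U$, capped at $T$. Dynkin's formula for $e^{-t/T}W$ gives $\mathbb EW(X_\tau)\le CnTe^{-v}$. Since $m\le v$ implies $W\ge2^{-v}$, Markov's inequality completes the proof. ∎

### C.2 Proof of Case 1

Take
$$\epsilon=1,\qquad \ell=\lceil5\log T\rceil,\qquad v=c_1n/\log T,\qquad \mathcal U=\{S\le A+n\},$$
where $c_1$ is small and may depend on $B$. Since $T\ge n$, we have $(N_c+1)nTq^\ell\le1$.

Every producer has $\psi\le3/4$, so $W\le e^{-m/4}$. Hence (i) holds whenever $m\ge4v$, and in particular at the wide start.

Suppose that $m<4v$, so there are at least $n/2$ readers. By Lemma 2(a) and concavity,
$$\pi_{ij}\ge\frac{x_j^\gamma}{B\sum_lx_l^\gamma}\ge\frac{x_j^\gamma}{B\,m^{1-\gamma}S^\gamma}.$$
This also holds when $m<k$, since then $\pi_{ij}=1$. For $x_j\le h+\ell$ we have $mx_j\le Cc_1n$. In $\mathcal U$ it follows that
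$$\frac{a_j}{x_j}\ge\frac cB\Big(\frac n{mx_j}\Big)^{1-\gamma}\ge2,$$
provided that $c_1$ is small enough. So (ii) holds.

By Lemma 4 and (12), the probability that $m\le v$ at some $t\le T$ is at most
$$CnT(2/e)^v+CnTe^{-cn}.$$
This is at most $1/T$, because $v\ge c_1n^{3/4}$ and $\log T\le n^{1/4}$.

### C.3 Proof of Case 2

For a large constant $C_1$, take
$$\epsilon=C_1\sqrt{\frac{\log T}{n}},\qquad \ell=\Big\lfloor\frac{\delta\epsilon n}{2k}\Big\rfloor,\qquad \mathcal U=\{R\ge\delta n,\ S\le A+\delta\epsilon n\}.$$
For large $n$, we have $\epsilon\le1/3$, $\epsilon\ell\ge1$ and $h+\ell\le\delta\epsilon n/k$. For large $C_1$, we also have $q^\ell\le e^{-\epsilon\ell/2}\le T^{-4}$. By Lemma 3, the chain leaves $\mathcal U$ by time $T$ with probability at most $1/(2T)$.

In $\mathcal U$ we have $m\ge k$, $S\ge\delta n$ and $A\ge(1-\epsilon)S$. Let $y_j=x_j/S$ and $H=\sum_jy_j^2$. We distinguish two cases according to the size of $H$.

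*Suppose that $H\ge4\epsilon$.* A producer with $x_j\le h+\ell$ has $ky_j\le\epsilon$. All readers have the same following probabilities $\pi_j$, so Lemma 2(b) gives
$$a_j=\frac{A\pi_j}{k}\ge\frac AS\,x_j(1+3\epsilon)\ge(1-\epsilon)(1+3\epsilon)x_j\ge(1+\epsilon)x_j .$$
Thus (ii) holds.

*Suppose that $H<4\epsilon$.* For $s\ge h$ we have $s-h+1\ge s/h$. Since $\epsilon\ell\ge1$, there is a constant $c_2>0$ with
$$-\log\psi(s)\ge1-\psi(s)\ge c_2\min\{1,\epsilon s\}.\tag{15}$$
Producers with $y_j\le8\epsilon$ hold at least half of the total score, since otherwise $H\ge4\epsilon$. For each of them, $\min\{1,\epsilon x_j\}\ge y_j/(8\epsilon)$, because $8\epsilon^2S\ge1$. Summing (15) over these producers gives
$$-\log W\ge v:=\frac{c_2}{16\epsilon}.$$
Thus (i) holds.

At the wide start, (15) gives $-\log W\ge c_2\epsilon\eta n\ge v$, so Lemma 4 applies. Finally, $v=c\sqrt{n/\log T}\ge cn^{3/8}$, and hence $CnT(2/e)^v\le1/(2T)$. Adding the probability of leaving $\mathcal U$ proves Case 2. ∎
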